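# ON THE EXACT SMOOTHNESS NEEDED BY TWO HIGHER ORDER METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma and Parhi analysed a fifth order and a sixth order method of Cordero et al. under a Hölder condition on the first derivative. We ask which equations allow these methods to keep their orders. Let $f$ be a real $C^1$ function with $f'\neq0$, and require the one-step error bound to be locally uniform in the right-hand side of $f(x)=b$. Then the first method has order five if and only if $f\in C^2$ and the *cube* of $f''$ is locally Lipschitz. The second has order six if and only if $f'$ is locally Lipschitz. The first of these classes is not a linear space, and it is strictly larger than the class on which the method's predictor has order three. In Banach spaces the corresponding conditions are sufficient. They are necessary for Hammerstein equations when the bound is also uniform over all small kernels, but not for a single operator. For the integral equation with the power $5/4$ that motivated Sharma and Parhi, the one-step orders are exactly $25/16$ and $15/8$ at the zero solution, and at least five and six, in the $W^{2,1}$ norm, at every other solution.

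**Key Words and Phrases:** Banach space, local convergence, order of convergence, necessary and sufficient conditions, Hammerstein equation.

**2020 Mathematics Subject Classification:** 65J15, 65H05, 47J25, 26A16.

## 1. Introduction

Let $X,Y$ be real Banach spaces, $\Omega\subseteq X$ an open set, and $F:\Omega\to Y$ a $C^1$ operator whose derivative is invertible at a point $x^*$. We consider the equations

$$F(x)=b,\qquad b=F(a),\tag{1.1}$$

with solution $a$ near $x^*$. Given an approximation $x$, the methods studied here compute the Newton point

$$y=x-F'(x)^{-1}(F(x)-b),\tag{1.2}$$

continue with one of the predictors

$$z_0=x-2[F'(x)+F'(y)]^{-1}(F(x)-b),\tag{1.3}$$

$$z_0=y-F'(x)^{-1}[2I-F'(y)F'(x)^{-1}](F(y)-b),\tag{1.4}$$

and then apply the corrector

$$z_{j+1}=z_j-F'(y)^{-1}(F(z_j)-b).\tag{1.5}$$

We call the iteration $x\mapsto z_m$ method $T_m$ if it uses (1.3), and method $S_m$ if it uses (1.4). Method $T_0$ is due to Weerakoon and Fernando [13], and $S_0$ to Cordero, Martínez and Torregrosa [4]. Cordero et al. [3] introduced $T_1$ and $S_1$, which have orders five and six for smooth operators.

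Sharma and Parhi [11] gave convergence balls for $T_1$ and $S_1$ assuming only that $F'$ is Hölder continuous. Their model problem is

$$x(s)=3\int_0^1G(s,t)\,|x(t)|^{1/4}x(t)\,dt,\qquad G(s,t)=\min(s,t)-st,\tag{1.6}$$

where we have extended the power $5/4$ as an odd function. Their analysis does not say when the orders five and six survive.

Later work gives sufficient conditions. Remesh et al. [9] obtained order six for a Cordero-type scheme from assumptions on $F'$ alone. Related schemes are treated with derivatives of low order in [8, 10], and fractional orders under Hölder conditions appear in [6]. The closest published characterization known to us is that of Manton [7, Theorem 1], for quadratic convergence of Newton's method to a nondegenerate critical point.

We look for the exact conditions. We say that a method has **uniform order $q$ at $x^*$** if there are $C,r>0$ such that

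$$\|z_m-a\|\le C\|x-a\|^q\qquad\text{for all }x,a\in B(x^*,r).\tag{1.7}$$

This is the usual one-step estimate, required to persist under small changes of the right-hand side. Our results are the following.

1. On the real line, $T_m$ has uniform order $2m+3$ if and only if $f\in C^2$ and $(f'')^{2m+1}$ is Lipschitz near $x^*$ (Theorem 2.2). Thus each corrector raises the order by two and *strictly weakens* the smoothness needed for the full order. For $T_1$ the exact class is not a Hölder class, or even a linear space.
2. On the real line, $S_m$ has uniform order $2m+4$ if and only if $f'$ is Lipschitz near $x^*$ (Theorem 2.3). In view of [9], only the necessity is claimed as new.
3. Both characterizations extend to equations $x-KN(x)=b$ in arbitrary Banach spaces, if (1.7) is also uniform over all small linear operators $K$ (Theorem 2.4).
4. For the fixed kernel $G$, less is needed at a given regular solution (Theorem 2.5). In particular, $T_1$ and $S_1$ have orders five and six in $W^{2,1}$ at every nonzero solution of (1.6).

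The difficulty in proving necessity is that the error is a product of factors living on different scales, and any one of them may vanish. We overcome it by prescribing $x$ and $y$, and then choosing the right-hand side that produces them.

Section 2 contains the analysis, Section 3 the examples, and Section 4 the conclusions.

## 2. Local convergence analysis

Fix an integer $m\ge0$ and $\beta\in(0,1]$, and put $\nu=2m+1$. The sign $\lesssim$ denotes an inequality up to a constant independent of the points and increments involved. Our main condition is

$$F\in C^2\ \text{ and }\ \|F''(v)\|^{2m}\,\|F''(v)-F''(w)\|\le k\|v-w\|^\beta\quad\text{for all }v,w\text{ near }x^*,\tag{2.1}$$

with some $k>0$ and the convention $0^0=1$.

The inequality in (2.1) says exactly that $\|F''\|^{2m}F''$ is $\beta$-Hölder. Indeed, let $\|P\|\ge\|Q\|$, and put
$$\delta=\big\|\,\|P\|^{2m}P-\|Q\|^{2m}Q\,\big\|,\qquad \delta'=\|P\|^{2m}\|P-Q\|.$$
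Then $|\delta-\delta'|\le(\|P\|^{2m}-\|Q\|^{2m})\|Q\|\le\min\{\delta,2m\delta'\}$, so $\delta/\nu\le\delta'\le2\delta$.

Replacing $F$ by $F'(x^*)^{-1}F$ does not change the iterates. We may therefore assume that

$$X=Y,\qquad 0<r\le1,\qquad \|F'(v)-I\|\le10^{-3}\ \text{ on }B(x^*,3r).\tag{2.2}$$

Write $e=\|x-a\|$, $A=F'(x)$, $D=F'(y)$ and $[v,w]=\int_0^1F'(v+\theta(w-v))\,d\theta$.

**Lemma 2.1.** *Assume (2.2) and let $x,a\in B(x^*,r)$. Then $y$ and all $z_j$ are well defined and lie in $\bar B(a,e)$, the sequence $\|z_j-a\|$ is nonincreasing, and*

$$y-a=A^{-1}(A-[a,x])(x-a),\tag{2.3}$$

$$z_0-a=(A+D)^{-1}(A+D-2[a,x])(x-a)\quad\text{for }T_m,\tag{2.4}$$

$$z_0-a=\{(I-A^{-1}D)^2+A^{-1}(2I-DA^{-1})(D-[a,y])\}(y-a)\quad\text{for }S_m,\tag{2.5}$$

$$z_{j+1}-a=D^{-1}(D-[a,z_j])(z_j-a).\tag{2.6}$$

*Proof.* Substitute $F(v)-b=[a,v](v-a)$ successively in (1.2)–(1.5). By (2.2), the inverses exist and each operator multiplying an error on the right has norm less than one. Hence all points stay in $\bar B(a,e)\subset B(x^*,3r)$. □

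**Theorem 2.1.** *(a) If (2.1) holds, then $T_m$ has uniform order $2m+2+\beta$ at $x^*$.*

*(b) If $F'$ is $p$-Hölder near $x^*$, with $0<p\le1$, then $T_m$ and $S_m$ have uniform orders $(1+p)(1+mp)$ and $(1+p)(1+(m+1)p)$, respectively.*

*Proof.* Take $r$ so small that the hypotheses hold on $B(x^*,3r)$.

(a) Let $M$ be the supremum of $\|F''\|$ on $\bar B(a,e)$, and $W$ the oscillation of $F''$ there. Then $W\le2M\lesssim1$, and (2.1) gives $M^{2m}W\le2k(2e)^\beta$. By (2.3), $\|y-a\|\lesssim Me^2$. Moreover,

$$A+D-2[a,x]=\int_0^1(2\theta-1)F''(a+\theta(x-a))(x-a)\,d\theta+(D-F'(a)).$$

Since $2\theta-1$ has mean zero, (2.4) gives $\|z_0-a\|\lesssim We^2+M^2e^3\lesssim Me^2$. Then (2.6) gives $\|z_{j+1}-a\|\lesssim M^2e^2\|z_j-a\|$. Therefore

$$\|z_m-a\|\lesssim M^{2m}We^{2m+2}+M^{2m+2}e^{2m+3}\lesssim e^{2m+2+\beta}.$$

(b) By (2.3)–(2.5), $\|y-a\|\lesssim e^{1+p}$, while $\|z_0-a\|\lesssim e^{1+p}$ for $T_m$ and
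$$\|z_0-a\|\lesssim(e^{2p}+e^{p(1+p)})e^{1+p}\lesssim e^{(1+p)^2}$$
for $S_m$. By (2.6), each corrector contributes a factor $\lesssim e^{p(1+p)}$. □

Under (2.2), the constants in this proof depend only on the exponents and on $k$ and $\sup\|F''\|$ in (a), or on the Hölder constant in (b).

We now prepare the converse. Until the end of Subsection 2.2, let $F=f$ be a real function satisfying (2.2) and (1.7) with $x^*=0$. **All constants in this part depend only on $m,q,C,r$.** The reflected function $-f(-t)$ satisfies the same hypotheses.

Fix $y$ with $|y|\le r/4$, and define

$$u(t)=1-\frac{f'(y+t)}{f'(y)},\qquad U(t)=\int_0^tu(\xi)\,d\xi\qquad(|t|\le r/2).$$

Then $|u|\le\eta:=1/400$ and $(f(y+t)-f(y))/f'(y)=t-U(t)$. For $0<|h|\le r/2$, put

$$b_h=hu(h)-U(h),\qquad \tau(h)=U(h)-\tfrac12hu(h).$$

As $|b_h|\le2\eta|h|$, the equation $s-U(s)=b_h$ has a solution with $|s|\le|b_h|/(1-\eta)\le|h|/100$. Take $x=y+h$ and $a=y+s$, both of which lie in $(-r,r)$. Direct substitution shows that the Newton point of $x$ is the prescribed $y$. The numbers $\zeta_j=z_j-y$ satisfy

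$$\zeta_0=\frac{hu(h)}{2-u(h)}\ \text{ for }T_m,\qquad \zeta_0=\Big(1-\frac{u(h)^2}{(1-u(h))^2}\Big)b_h\ \text{ for }S_m,\tag{2.7}$$

and $\zeta_{j+1}=b_h+U(\zeta_j)$.

For $L>0$, call the pair $(h,L)$ *admissible at $y$* if

$$u(t)\ge Lt\ \text{ for }0\le t\le|h|,\qquad U(h)\ge0,\qquad b_h\ge Lh^2/4.$$

**Lemma 2.2.** *If $(h,L)$ is admissible and $c_0=8^m2^qC$, then*

$$|\zeta_0-s|\le c_0|h|^{q-2m}L^{-2m}.\tag{2.8}$$

*For $T_m$ we also have*

$$|\tau(h)|\le c_0|h|^{q-2m}L^{-2m}+3hu(h)\,\omega(h),\qquad \omega(h):=\max\Big\{|u(h)|,\max_{[0,|h|]}u\Big\}.\tag{2.9}$$

*Proof.* Admissibility gives $0<b_h\le s\le2b_h\le2hu(h)$. By (2.7) and induction, all $\zeta_j$ lie in $[0,|h|]$. Since $s=b_h+U(s)$,

$$|\zeta_{j+1}-s|=|U(\zeta_j)-U(s)|\ge\frac L2|\zeta_j^2-s^2|\ge\frac{L^2h^2}{8}|\zeta_j-s|.$$

By (1.7), $|\zeta_m-s|\le C(2|h|)^q$, and (2.8) follows. For $T_m$,

$$\zeta_0-s=\tau(h)+\frac{hu(h)^2}{2(2-u(h))}-U(s).$$

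Together with $0\le U(s)\le2hu(h)\omega(h)$, this gives (2.9). □

The next lemma is a form of the classical rising sun argument. A tilted maximum is also used in [7].

**Lemma 2.3.** *Let $L>0$ and $-r/4\le t_1<t_2\le r/4$, and suppose that*

$$f'(t_1)-f'(t_2)>2L(t_2-t_1).\tag{2.10}$$

*Then there are $y\in[t_1,t_2]$ and $h_0\in(0,r/2]$ such that $(h_0,L)$ is admissible at $y$ and $\omega(h_0)=u(h_0)$.*

*Proof.* Let $y$ maximize $f'(t)+2Lt$ on $[t_1,t_2]$, and let $y+h_0$ minimize it on $[y,t_2]$. By (2.10), $h_0>0$. For $0\le t\le h_0$, the extremal properties give $u(t)\ge Lt$ and $u(h_0)-u(t)\ge L(h_0-t)$. Integrating the last inequality yields $b_{h_0}\ge Lh_0^2/2$. □

### 2.1. The methods $T_m$ on the real line

**Theorem 2.2.** *Let $f$ be a real $C^1$ function near $x^*$ with $f'(x^*)\ne0$. Then $T_m$ has uniform order $2m+2+\beta$ at $x^*$ if and only if $f\in C^2$ and $(f'')^{2m+1}$ is $\beta$-Hölder near $x^*$.*

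*More precisely, (2.2) and (1.7) with $q=2m+2+\beta$ imply this regularity for $|t-x^*|\le r/16$, with a Hölder constant depending only on $m,\beta,C,r$.*

*Proof.* Sufficiency is Theorem 2.1(a). We prove necessity in three steps.

*Step 1: $f'$ is Lipschitz on $[-r/4,r/4]$.* Suppose that (2.10) holds with $L$ so large that $c_0(2/L)^\nu\le\beta\eta$. Take $y,h_0$ from Lemma 2.3 and put

$$\lambda(h)=\frac{U(h)}{hu(h)},\qquad \bar u(h)=\frac{U(h)}h,\qquad \mu(h)=\frac{U(h)}{h^2}.$$

Since $\lambda-\frac12=\tau/(hu)$, (2.9) gives $|\lambda(h_0)-\frac12|\le4\eta$. Let $h_1\in[h_0,r/2]$ be the largest number such that

$$u(h)\ge Lh/2,\qquad \tfrac25\le\lambda(h)\le\tfrac35\qquad(h_0\le h\le h_1).\tag{2.11}$$

On this interval $b_h=(1-\lambda)hu\ge Lh^2/5$, so $(h,L/2)$ is admissible. Also $h\bar u'=(1-\lambda)u\ge\frac25u$. Hence $\bar u$ increases, and

$$\int_{h_0}^{h_1}u(h)\,\frac{dh}h\le\tfrac52\bar u(h_1)\le\tfrac52\eta.$$

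For $h_0\le t\le h\le h_1$ we have $u(t)\le\frac52\bar u(h)\le\frac32u(h)$. Since $\omega(h_0)=u(h_0)$, it follows that $\omega(h)\le\frac32u(h)$. Now (2.9) gives

$$|\lambda(h)-\tfrac12|\le\beta\eta h^\beta+5u(h)\le6\eta.$$

Because $|h\mu'/\mu|=|1/\lambda-2|\le5|\lambda-\frac12|$, we obtain

$$\Big|\log\frac{\mu(h_1)}{\mu(h_0)}\Big|\le5\big(\eta+\tfrac{25}2\eta\big)<\tfrac15.$$

As $\mu(h_0)\ge L/2$, we get $\mu(h_1)\ge2L/5$ and $u(h_1)=h_1\mu(h_1)/\lambda(h_1)\ge2Lh_1/3$. All inequalities in (2.11) are therefore strict at $h_1$, which forces $h_1=r/2$. Then $Lr/4\le u(r/2)\le\eta$.

Thus the numbers $L$ for which (2.10) can hold are bounded by a constant. Reflection bounds the increments of the opposite sign.

*Step 2: an expansion where $f''\neq0$.* Let $|y|\le r/8$ be a point at which $f''(y)$ exists and is nonzero. After a reflection, we may assume that $\sigma:=u'(0)=-f''(y)/f'(y)>0$. By Step 1, $\sigma\lesssim1$ and $|u(t)|\lesssim|t|$ for $|t|\le r/8$.

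Let $\rho\in(0,r/8]$ be maximal such that $|u(t)/t-\sigma|\le\sigma/8$ for $0<|t|\le\rho$. For $0<|h|\le\rho$, with $h$ of either sign,

$$hu(h)\ge\tfrac78\sigma h^2,\qquad 0\le U(h)\le\tfrac9{16}\sigma h^2.$$

So $(h,\sigma/2)$ is admissible, and (2.9) gives

$$|\tau(h)|\lesssim|h|^{2+\beta}\sigma^{-2m}+|h|^3\lesssim|h|^{2+\beta}\sigma^{-2m}.$$

We have $\mu'=-2\tau/h^3$, $\mu(h)\to\sigma/2$ as $h\to0$, and $u/h=2\mu-2\tau/h^2$. Integration therefore yields a constant $c_1$ with

$$|u(h)/h-\sigma|\le c_1|h|^\beta\sigma^{-2m}\qquad(0<|h|\le\rho).$$

By maximality, either $\rho=r/8$ or $8c_1\rho^\beta\ge\sigma^\nu$. Consequently there is a constant $c_2$ such that

$$|f'(y+h)-f'(y)-hf''(y)|\le\frac{c_2|h|^{1+\beta}}{|f''(y)|^{2m}}\quad\text{if }|h|\le\frac r8\text{ and }c_2|h|^\beta\le|f''(y)|^\nu.\tag{2.12}$$

*Step 3: Hölder continuity.* We use telescoping in the manner of Campanato [2]. By Step 1, $f''$ exists almost everywhere. For an interval $J\subseteq[-r/16,r/16]$, let $\sigma_J$ be the mean of $f''$ over $J$. We claim that

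$$|\sigma_J^\nu-\sigma_{J'}^\nu|\lesssim|J|^\beta\quad\text{whenever }J'\text{ is a half of }J.\tag{2.13}$$

Let $M=\operatorname{ess\,sup}_J|f''|$. If $(M/2)^\nu\le c_2|J|^\beta$, the claim is immediate. Otherwise choose $y\in J$ with $|f''(y)|\ge M/2$. Applying (2.12) at the endpoints of $J$ and $J'$ gives $|\sigma_J-\sigma_{J'}|\lesssim|J|^\beta M^{-2m}$. Since $|\sigma_J^\nu-\sigma_{J'}^\nu|\le\nu M^{2m}|\sigma_J-\sigma_{J'}|$, the claim follows.

Bisect $J$ repeatedly towards a point $t\in J$ at which $f''$ exists. Summing (2.13) gives $|f''(t)^\nu-\sigma_J^\nu|\lesssim|J|^\beta$. Hence $(f'')^\nu$ is $\beta$-Hölder on a set of full measure. As $\nu$ is odd, $f''$ agrees almost everywhere with a continuous function. The Lipschitz function $f'$ is therefore $C^1$, and the estimate holds everywhere. □

### 2.2. The methods $S_m$ on the real line

**Theorem 2.3.** *Let $f$ be a real $C^1$ function near $x^*$ with $f'(x^*)\ne0$. Then $S_m$ has uniform order $2m+4$ at $x^*$ if and only if $f'$ is Lipschitz near $x^*$. Under (2.2) and (1.7) with $q=2m+4$, the Lipschitz constant on $|t-x^*|\le r/4$ is at most $2(4c_0)^{1/(2m+3)}$.*

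*Proof.* Sufficiency is Theorem 2.1(b) with $p=1$. Conversely, suppose that (2.10) holds, and take $y$ and $h=h_0$ from Lemma 2.3. By (2.7) and $s\ge b_h$,

$$s-\zeta_0\ge b_hu(h)^2\ge L^3h^4/4.$$

Comparison with (2.8) gives $L^{2m+3}\le4c_0$. Reflection handles the increments of the opposite sign. □

### 2.3. Hammerstein equations in Banach spaces

To pass from lines to the whole space we need a lemma of classical converse Taylor type (compare [5]). We prove the version in which only a cone of directions is available. Write $\Delta_hN(v)=N(v+h)-N(v)$.

**Lemma 2.4.** *Let $N\in C^1(B(w,R),Y)$, $0<\gamma\le1$ and $\|d_0\|=1$. Suppose that $\|\Delta_{td}^3N(v)\|\le Ht^{2+\gamma}$ whenever $t>0$, $\|d-d_0\|\le1/100$ and $v,v+3td\in B(w,R)$. Then $N\in C^2$ on $B(w,10^{-4}R)$, and $N''$ is $\gamma$-Hölder there with constant $c_\gamma H$, where $c_\gamma$ depends only on $\gamma$.*

*Proof.* We use a shifted form of Kemperman's identity (see [1, Chapter 5]):

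$$\Delta_{h_1}\Delta_{h_2}\Delta_{h_3}N(v)=\sum_{E\subseteq\{1,2,3\}}(-1)^{|E|}\,\Delta^3_{\,\xi-\sum_{j\in E}h_j/j}\,N\Big(v+\sum_{j\in E}h_j\Big).$$

To verify it, expand the third differences on the right. The term with index $i\in\{0,1,2,3\}$ has argument $v+i\xi+\sum_{j\in E}(1-i/j)h_j$. For $i\ge1$ this does not depend on whether $i\in E$, so these terms cancel. The terms with $i=0$ give the left side.

If $\|h_j\|\le t\le R/2000$ and $v\in B(w,R/2)$, the choice $\xi=200td_0$ gives

$$\|\Delta_{h_1}\Delta_{h_2}\Delta_{h_3}N(v)\|\lesssim Ht^{2+\gamma}.$$

For $\|h\|,\|k\|\le1$, put $Q_t(v)=t^{-2}\Delta_{th}\Delta_{tk}N(v)$. Then $\|Q_t(v)-Q_t(v')\|\lesssim Ht^\gamma$ when $\|v-v'\|\le2t\le R/2000$. Also, $Q_{2t}(v)$ is the average of $Q_t$ at $v$, $v+th$, $v+tk$ and $v+th+tk$. Hence, along $t=2^{-n}$, $Q_t$ converges uniformly to a limit $Q(v)[h,k]$, with error $\lesssim Ht^\gamma$. Choosing $t\le\|v-v'\|\le2t$, we get

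$$\|Q(v)[h,k]-Q(v')[h,k]\|\lesssim H\|v-v'\|^\gamma\qquad\text{on }B(w,10^{-4}R).$$

In the identity $t^{-1}\Delta_{tk}\Delta_{nth}N(v)=t\sum_{i=0}^{n-1}Q_t(v+ith)$, let $t\to0$ and $nt\to s$. This gives

$$N'(v+sh)k-N'(v)k=\int_0^sQ(v+\theta h)[h,k]\,d\theta.$$

Thus $N'(\cdot)k$ has continuous directional derivatives $Q(\cdot)[h,k]$, which are consequently linear in $h$. They are clearly linear in $k$, and they are bounded on unit vectors because $N$ is locally bounded. The Hölder estimate is uniform in $h,k$, so $Q$ is the Fréchet derivative of $N'$. □

**Theorem 2.4.** *Let $N\in C^1(\Omega,Y)$, $x^*\in\Omega$, and $F_K(x)=x-KN(x)$ for bounded linear $K:Y\to X$. Say that a method has order $q$ for this family if, for some $\kappa>0$, (1.7) holds with the same $C,r$ for all $F_K$ with $\|K\|\le\kappa$.*

*(a) $T_m$ has order $2m+2+\beta$ for the family if and only if $N\in C^2$ and $\|N''\|^{2m}N''$ is $\beta$-Hölder near $x^*$.*

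*(b) $S_m$ has order $2m+4$ for the family if and only if $N'$ is Lipschitz near $x^*$.*

*Operators $K$ of rank at most one suffice for the necessity.*

*Proof.* If $N$ satisfies (2.1), or $N'$ is Lipschitz, then the same is true of $F_K$ with constants independent of $K$. For small $\kappa$, (2.2) also holds on a common ball. So Theorem 2.1 gives sufficiency.

For necessity, decrease $r$ and $\kappa$ so that $r\le1$, $\kappa\|N'\|\le10^{-3}$ on $B(x^*,4r)$, and (1.7) holds on $B(x^*,2r)$. Let $w\in B(x^*,r)$, let $d\in X$ and $\ell\in Y^*$ be unit vectors, and take $K=\kappa\,\ell(\cdot)d$. Put

$$\varphi(t)=\ell N(w+td),\qquad f(t)=t-\kappa\varphi(t).$$

Then $F_K(w+td)=w+f(t)d$ and $F_K'(w+td)d=f'(t)d$. If $x$ and $a$ lie on this line, the whole step stays on it and coincides with the scalar step for $f$. Theorems 2.2 and 2.3 therefore apply, with constants independent of $w,d,\ell$.

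(b) By Theorem 2.3 and the Hahn–Banach theorem, the remainder $\mathcal R(w,h)=N(w+h)-N(w)-N'(w)h$ satisfies $\|\mathcal R(w,h)\|\lesssim\|h\|^2$ for small $h$. Now use

$$(N'(w+h)-N'(w))k=\mathcal R(w,h+k)-\mathcal R(w,h)-\mathcal R(w+h,k)$$

with $\|k\|=\|h\|$.

(a) By Theorem 2.2, along every chord of $B(x^*,r/32)$ we have

$$|\varphi''(t)^\nu-\varphi''(t')^\nu|\lesssim|t-t'|^\beta.\tag{2.14}$$

By homogeneity this remains true when $\|d\|,\|\ell\|\in[\frac12,2]$. Since $\nu$ is odd, $\varphi''$ is uniformly $\gamma$-Hölder with $\gamma=\beta/\nu$. Thus $\|\Delta_h^3N(v)\|\lesssim\|h\|^{2+\gamma}$. By Lemma 2.4, $N''$ exists and is $\gamma$-Hölder on a ball $B(x^*,2\rho)\subset B(x^*,r/32)$. This settles the case $m=0$.

Let $m\ge1$ and $v,w\in B(x^*,\rho)$, and put $M=\|N''(w)\|$. We must show that

$$M^{2m}\|N''(v)-N''(w)\|\lesssim\|v-w\|^\beta,\tag{2.15}$$

and we may assume that $M>0$. Let $R=cM^{1/\gamma}$, where $c>0$ is independent of $w$ and so small that $R\le\rho$ and $\|N''-N''(w)\|\le M/100$ on $B(w,R)$.

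By polarization there are unit vectors $d_0,\ell_0$ with $\ell_0N''(w)[d_0,d_0]\ge M/3$. If $\|d-d_0\|,\|\ell-\ell_0\|\le1/100$, then $\ell N''[d,d]\ge M/4$ throughout $B(w,R)$. For such $d$ and $\ell$, (2.14) shows that $\varphi''$ is $\beta$-Hölder on chords of $B(w,R)$, with constant $\lesssim M^{-2m}$. As $\ell$ ranges over a ball of fixed radius, it follows that

$$\|\Delta_{td}^3N\|\lesssim M^{-2m}t^{2+\beta}$$

on segments in $B(w,R)$. Lemma 2.4 now gives (2.15) when $\|v-w\|<10^{-4}R$. In the remaining case $M\lesssim\|v-w\|^\gamma$, and (2.15) follows from the $\gamma$-Hölder continuity of $N''$. □

### 2.4. A fixed Green's kernel

Let $X=\{x\in W^{2,1}(0,1):x(0)=x(1)=0\}$ with norm $\|x\|=\|x''\|_{L^1}$. Then $\|x\|_\infty\le\|x'\|_\infty\le\|x\|$, and the integral operator $\mathcal G$ with kernel $G$ is an isometry from $L^1$ onto $X$.

The next proof exploits the fact that the solution crosses the rough values of the nonlinearity transversally. Related nondegeneracy conditions are used for semismooth Newton methods in [12].

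**Theorem 2.5.** *Let $g\in C^1(\mathbb R)$ with $g'$ locally absolutely continuous, and let $F(x)=x-\mathcal Gg(x)$ on $X$. Suppose that $F(x^*)=0$, that $F'(x^*)$ is invertible, and that $g$ is $C^3$ near the set $E=\{x^*(t):(x^*)'(t)=0\}$. Then, for $m\ge1$, $a=x^*$ and $x$ near $x^*$,*

$$\|z_m-x^*\|\lesssim\|x-x^*\|^{2m+3}\ \text{ for }T_m,\qquad \|z_m-x^*\|\lesssim\|x-x^*\|^{2m+4}\ \text{ for }S_m.$$

*Proof.* Put $d=x-x^*$. We first show that, for $v,w,x$ in a small ball about $x^*$ and all $h\in X$,

$$\|(F'(v)-F'(w))h\|\lesssim\|v-w\|_\infty\|h\|_\infty,\tag{2.16}$$

$$\|(F'(x)+F'(x^*)-2[x^*,x])d\|_\infty\lesssim e^3.\tag{2.17}$$

The expressions on the left are linear in $g$. Using a cutoff, write $g=g_1+g_2$, where $g_2\in C^3$ and $g_1$ vanishes within some distance $3\delta$ of $E$. Both estimates are immediate for $g_2$. They involve only $g$ and $g'$, so we may replace $g_1$ by a mollification vanishing within distance $2\delta$ of $E$, provided the constants depend on it only through $\int_J|g_1''|$. Here $J$ is a bounded interval containing the ranges of all functions involved.

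The compact set $\{t:\operatorname{dist}(x^*(t),E)\ge\delta\}$ contains no critical point of $x^*$. It therefore lies in the relative interior of a finite union $V\subseteq[0,1]$ of disjoint closed intervals on which $(x^*)'\ne0$. For $w$ near $x^*$, $|w'|$ is bounded below on $V$, and $\operatorname{dist}(w(t),E)<2\delta$ outside the relative interior of $V$. A change of variable on each interval gives

$$\int_0^1|g_1''(w(t))|\,dt\lesssim1.\tag{2.18}$$

Integrating along the segment from $w$ to $v$ proves (2.16).

For (2.17), fix $s$, and put $w=x^*+\theta d$ and $\psi(\theta)=\int_0^1G(s,t)g_1(w(t))\,dt$. Up to sign, the quantity to be estimated is

$$\psi'(0)+\psi'(1)-2(\psi(1)-\psi(0))=\int_0^1\theta(1-\theta)\psi'''(\theta)\,d\theta.$$

Integration by parts in $t$ gives

$$\psi'''(\theta)=\int_VG\,g_1'''(w)\,d^3\,dt=-\int_Vg_1''(w)\Big(\frac{Gd^3}{w'}\Big)'dt.$$

The boundary terms vanish because $d=0$ or $g_1''(w)=0$ at each endpoint. Since $G$ is Lipschitz and $(x^*)''=-g(x^*)$ is bounded, $|(Gd^3/w')'|\lesssim e^3+|d|^3|d''|$ on $V$. The first term is handled by (2.18). For the second, note that

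$$\int_0^1|g_1''(x^*(t)+\theta d(t))|\,|d(t)|\,d\theta\le\int_J|g_1''|.$$

Its contribution is therefore $\lesssim\|d\|_\infty^2\|d''\|_{L^1}\le e^3$. This proves (2.17).

By (2.16), $F'$ is Lipschitz near $x^*$, and Theorem 2.1(b) settles $S_m$. For $T_m$, Lemma 2.1 and (2.16) give

$$\|y-x^*\|,\ \|z_j-x^*\|\lesssim e^2,\qquad \|z_{j+1}-x^*\|\lesssim e^2\|z_j-x^*\|_\infty.$$

It remains to show that $\|z_0-x^*\|_\infty\lesssim e^3$. By (2.4), (2.16) and (2.17), $(A+D)(z_0-x^*)=\xi$ with $\|\xi\|_\infty\lesssim e^3$. Hence

$$(A+D)\big(z_0-x^*-\tfrac12\xi\big)=\tfrac12\mathcal G\big((g'(x)+g'(y))\xi\big)$$

has $X$-norm $\lesssim e^3$. As $(A+D)^{-1}$ is uniformly bounded on $X$, the required estimate follows. □

## 3. Examples

**Example 3.1.** Let $f(t)=t+|t|^s$ with $s>2$, and $x^*=0$. Then $(f'')^\nu$ is a multiple of $|t|^{\nu(s-2)}$, and Theorem 2.2 gives Table 1.

Table 1. Uniform orders for Example 3.1

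| Method | Full order | Attained exactly when | Largest uniform order otherwise |
|---|---|---|---|
| $T_0$ | $3$ | $s\ge3$ | $s$ |
| $T_1$ | $5$ | $s\ge7/3$ | $3s-2$ |
| $T_2$ | $7$ | $s\ge11/5$ | $5s-4$ |

If $(f'')^\nu$ is locally Lipschitz, then so is $(f'')^{\nu+2}$. The classes on which $T_m$ has full order therefore increase with $m$, and $s=2+1/(\nu+2)$ shows that they increase strictly.

**Example 3.2.** Method $T_1$ has uniform order five at $0$ for both $t+t^2$ and $t+|t|^{7/3}$. For their sum, $(f'')^3$ is only $\frac13$-Hölder, so the largest uniform order is $13/3$. Order five also fails for $t+t^2+|t|^s$ whenever $2<s<3$. No Hölder condition on $f''$ can therefore characterize order five.

**Example 3.3.** Let $f$ satisfy (2.2), with $f'$ Lipschitz on no interval. For instance, $f'$ may be $1$ plus a small Hölder continuous Weierstrass function. For $T_1$, the sets

$$\{a\in B(x^*,r):|z_1-a|\le n|x-a|^{4+1/n}\text{ for all }x\in B(x^*,r)\}$$

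are relatively closed, and they have empty interior by Theorem 2.2. Since $|z_1-a|\le|x-a|$, their union contains every $a$ at which $z_1-a=O(|x-a|^q)$ for some $q>4$. So even without uniformity, order five can occur only at a meagre set of solutions. By Theorem 2.3, the same holds for order six of $S_1$.

**Example 3.4.** On $\mathbb R^2$ let $F(x_1,x_2)=(x_1,x_2+g(x_1))$, with any $g\in C^1$. For both methods, $y$ and $z_0$ have the same first coordinate as $a$. Thus $D=[a,z_0]$, and $z_1=a$ by (2.6). Hence the variation of $K$ in Theorem 2.4 cannot simply be omitted.

**Example 3.5.** Consider (1.6), so that $g(t)=3|t|^{1/4}t$. Its solutions are those of $-x''=g(x)$, $x(0)=x(1)=0$. Rescaling a periodic solution of the differential equation produces solutions with any number of interior zeros.

Let $x^*\ne0$ be a solution. By uniqueness for the initial value problem, all its zeros are simple, so $0\notin E$. The function $h=8x^*+t(x^*)'$ solves $-h''=g'(x^*)h$, with $h(0)=0$ and $h(1)=(x^*)'(1)\ne0$. Every solution of this linear equation that vanishes at $0$ is a multiple of $h$. So $F'(x^*)$ is injective, and it is invertible by the Fredholm alternative. Theorem 2.5 gives orders five and six.

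At $x^*=0$, Theorem 2.1(b) gives the orders $25/16$ and $15/8$, in $C[0,1]$ as well as in $X$. To see that they are exact, take $x=\varepsilon\phi$ with $\phi(t)=t(1-t)$ and $\varepsilon\downarrow0$. Put $\chi=\mathcal Gg(\phi)$ and $\chi_1=\mathcal Gg(\chi)$, which are positive on $(0,1)$. Lemma 2.1 gives

$$y=-\tfrac14\varepsilon^{5/4}(\chi+o(1)),\qquad z_1=-D^{-1}\mathcal G\big(g'(y)z_0-g(z_0)\big).$$

For $T_1$ we have $z_0=\frac38\varepsilon^{5/4}(\chi+o(1))$, and so

$$z_1=-c\,\varepsilon^{25/16}(\chi_1+o(1)),\qquad c=\tfrac38\Big(\tfrac54\,4^{-1/4}-\big(\tfrac38\big)^{1/4}\Big)>0.$$

For $S_1$ we have $z_0=4^{-9/4}\varepsilon^{25/16}(\chi_1+o(1))$, and so

$$z_1=-\tfrac1{32}\,\varepsilon^{15/8}\big(\mathcal G(g'(\chi)\chi_1)+o(1)\big).$$

Table 2. One-step orders for equation (1.6) in the norm of $X$

| Solution | $T_1$ | $S_1$ |
|---|---|---|
| $x^*=0$ | exactly $25/16$ | exactly $15/8$ |
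| any $x^*\ne0$ | at least $5$ | at least $6$ |

## 4. Conclusions

For scalar equations, and for Hammerstein families with arbitrary small kernels, the smoothness needed for the full uniform order of both methods is now determined. The sixth order method needs exactly a Lipschitz first derivative. The fifth order method needs exactly a $C^2$ nonlinearity $N$ with $\|N''\|^2N''$ Lipschitz. This is more than the sixth order method needs, and less than its own third order predictor needs.

For a single operator in dimension greater than one these conditions are only sufficient, and we give no characterization in that case. For the model equation (1.6), the lack of smoothness lowers the order only at the zero solution.

## References

[1] C. Bennett, R. Sharpley, *Interpolation of Operators*, Academic Press, 1988.

[2] S. Campanato, *Proprietà di hölderianità di alcune classi di funzioni*, Ann. Scuola Norm. Sup. Pisa, **17**(1963), 175-188.

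[3] A. Cordero, J.L. Hueso, E. Martínez, J.R. Torregrosa, *Increasing the convergence order of an iterative method for nonlinear systems*, Appl. Math. Lett., **25**(2012), 2369-2374.

[4] A. Cordero, E. Martínez, J.R. Torregrosa, *Iterative methods of order four and five for systems of nonlinear equations*, J. Comput. Appl. Math., **231**(2009), 541-551.

[5] P. Hájek, M. Johanis, *Smooth Analysis in Banach Spaces*, De Gruyter, 2014.

[6] X. Jiao, H. Gao, *P-order: Unified convergence analysis for nonlinear iterative methods*, arXiv:2503.09478.

[7] J.H. Manton, *A framework for generalising the Newton method and other iterative methods from Euclidean space to manifolds*, Numer. Math., **129**(2015), 91-125.

[8] M. Muniyasamy, G. Chandhini, S. George, I. Bate, K. Senapati, *On obtaining convergence order of a fourth and sixth order method of Hueso et al. without using Taylor series expansion*, J. Comput. Appl. Math., **452**(2024), 116136.

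[9] K. Remesh, I.K. Argyros, M. Saeed K, S. George, J. Padikkal, *Extending the applicability of Cordero type iterative method*, Symmetry, **14**(2022), 2495.

[10] R. Sadananda, S. George, A. Kunnarath, J. Padikkal, I.K. Argyros, *Enhancing the practicality of Newton–Cotes iterative method*, J. Appl. Math. Comput., **69**(2023), 3359-3389.

[11] D. Sharma, S.K. Parhi, *On the local convergence of higher order methods in Banach spaces*, Fixed Point Theory, **22**(2021), 855-870.

[12] M. Ulbrich, *Semismooth Newton methods for operator equations in function spaces*, SIAM J. Optim., **13**(2003), 805-841.

[13] S. Weerakoon, T.G.I. Fernando, *A variant of Newton's method with accelerated third-order convergence*, Appl. Math. Lett., **13**(2000), no. 8, 87-93.
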